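# When Can a Student Be Guaranteed to Match Its Teacher? Sharp Thresholds for Preference-based Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based knowledge distillation (PbKD) controls the teacher–student performance gap over a confidence set of reward models. We ask whether a student can learn and have a nonpositive expected gap over the *entire* reward class. For Bradley–Terry–Luce labels we find two sharp thresholds. If rewards are $s$-Hölder functions of a $d$-dimensional prompt and each prompt receives at most $m$ comparisons, such a student exists if and only if $s\ge d/(4\lceil m/2\rceil)$. At or above this threshold, an offline algorithm never loses to the teacher in expectation and attains the minimax rate. Below it, no learning rule, offline or online, improves uniformly on any other, although the class remains learnable at a polynomial rate. For general classes, metric entropy $\mathcal O(\log(1/\epsilon))$ always suffices, and no faster growth rate does.

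## 1 Introduction

Knowledge distillation (KD) [1] trains a student language model from a teacher. Since the teacher need not be optimal for the task, it is natural to consult preference data as well. Jia [2] does so through the objective

$$\min_{\pi}\ \max_{r\in\mathcal R}\ J(\pi_E,r)-J(\pi,r),\tag{1}$$

where $\pi_E$ is the teacher, $J$ is expected reward, and $\mathcal R$ is a confidence set of reward models (RMs) built from pairwise comparisons.

When the teacher is a feasible student, the value of (1) is at most zero. The student then matches or beats the teacher whenever $\mathcal R$ contains the true reward. When it does not, the student can lose, so its expected performance may still fall below the teacher's. This raises a basic question:

> *Can a student converge to the optimal policy while being, in expectation, at least as good as its teacher for every reward in the class and every sample size?*

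We call a student with the second property *harmless*. Classification suggests that the answer is yes, since there every learner can be made exactly monotone in the sample size [3]. Preferences behave differently. Performance is linear in the reward, whereas a label reveals a nonlinear function of it.

We answer the question for Hölder classes, and in terms of metric entropy for general classes.

- **Possibility (Theorem 1).** A modification of offline PbKD is harmless for every class of entropy $\mathcal O(\log(1/\epsilon))$, with suboptimality $\mathcal O(\sqrt{\log N/N})$ from $N$ prompts. It is also harmless and minimax optimal for Hölder classes with $s\ge d/(4\lceil m/2\rceil)$, including the case of equality.
- **Impossibility (Theorems 2 and 3).** For smaller $s$, a rule that is everywhere at least as good as another has the same expected policy. A harmless student therefore learns nothing. The same happens for classes whose entropy exceeds $\log(1/\epsilon)$ by an arbitrarily slowly growing factor.

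For Lipschitz rewards and one label per prompt, harmless learning is thus possible in dimension four and impossible in dimension five. A second label does not move the boundary. A third moves it to dimension eight, and the extra labels are needed at only five prompts.

## 2 Related Work

**Preference-based Knowledge Distillation.** Objective (1) is due to Jia [2] and is related to pessimistic preference learning [4, 5]. The offline guarantees in these works hold with high probability and scale with the dimension or bracketing number of the RM class. Later work [6] gives conditions under which comparisons certify a single student update. Our algorithm uses (1) as a subroutine.

**Safe Policy Improvement.** High-probability improvement over a baseline is well studied [7, 8, 9]. With bounded rewards it allows an expected loss proportional to the failure probability. Conservative dueling bandits [10] use preference feedback and allow both a failure probability and a multiplicative slack. We allow no expected loss, and determine when this can be achieved.

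**Monotone Learning and Admissibility.** Devroye, Györfi and Lugosi [11] conjectured that no universally consistent classifier has a monotone learning curve. Pestov [12] refuted this, and Bousquet et al. [3] made every classifier monotone. We borrow from [3] the idea of paying for rare mistakes with a small guaranteed gain. Small linear updates with nonnegative expected gain are also classical when payoffs are observed [13]. In the other direction, Montiel Olea, Qiu and Stoye [14] show that all decision rules are admissible in certain *partially identified* problems. We reach that conclusion in a model where reward differences are identified and uniformly learnable.

**Nonlinear Functionals.** Averaging Bradley–Terry labels over a hidden context can reverse the order of mean rewards [15]. In our lower bound, the fine structure of the prompt acts as such a context. The proof uses moment-matching priors, as in [16], and the classical fact that $m$ coin tosses give unbiased estimates only of polynomials of degree at most $m$ in the bias. The exponent $d/4$ is also known as the threshold for root-$N$ estimation of integral functionals [17, 18], which is a statement about rates. To our knowledge, the thresholds for exact dominance proved here are new.

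## 3 Problem Formulation

Prompts $x\in\mathcal X$ follow a known distribution $d_0$. Responses $\tau$ lie in a finite set $\{1,\dots,K\}$ with $K\ge2$, such as the token sequences of a fixed length. Let

$$J(\pi,r)=\mathbb E_{x\sim d_0,\ \tau\sim\pi\mid x}\,r(x,\tau),\qquad J^*(r)=\max_\pi J(\pi,r).$$

We measure rewards by the seminorm

$$\|r\|=\mathbb E_{x\sim d_0}\big[\max_\tau r(x,\tau)-\min_\tau r(x,\tau)\big].$$

Then $|J(\pi,r)-J(\pi',r)|\le\|r\|$ for any two policies. All functions and procedures are assumed measurable.

**Preference Learning.** A comparison of $\tau_0$ and $\tau_1$ at $x$ returns an independent label $Y\in\{-1,1\}$ from the Bradley–Terry–Luce (BTL) model:

$$\mathbb E\,Y=u(x):=\tanh\big(t(x)/2\big),\qquad t(x):=r(x,\tau_0)-r(x,\tau_1).$$

**Definition 1 (Distillation Rule).** An *$(N,m)$-rule* receives $N$ i.i.d. prompts, requests at most $m$ comparisons at each, and outputs a policy. It may use independent randomness and may choose the pairs adaptively. It is *offline* if the pairs are chosen before any label is seen. We write $\mathbb E_r$ for expectation when the true reward is $r$.

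Unlabeled prompts, teacher samples and labels that the rule assigns to itself are free.

**Definition 2 (Dominance and Harmlessness).** A rule $\hat\pi$ *dominates* $\hat\pi'$ on a reward class $\mathcal G$ if

$$\mathbb E_rJ(\hat\pi,r)\ge\mathbb E_rJ(\hat\pi',r)\qquad\text{for all }r\in\mathcal G.$$

It is *harmless* if it dominates the rule that always outputs $\pi_E$.

**Reward Classes.** The positive results use two assumptions.

**Assumption 1 (Boundedness).** The class $\mathcal G$ contains $0$, its members are bounded by $B$, and for every $\epsilon>0$ it contains a finite $\epsilon$-net in the supremum norm. The smallest size of such a net is $\mathcal N(\epsilon)$.

**Assumption 2 (Full Support).** The teacher is known, and $\pi_E(\tau\mid x)\ge\rho>0$ for all $x,\tau$.

The covering number plays the role of the bracketing number in [2]. Some support condition is unavoidable. Suppose that the teacher never uses response 1 and that $\mathcal G$ contains $\pm B\mathbf 1\{\tau=1\}$. A harmless rule cannot use response 1 under the negative sign. By absolute continuity, it cannot use it under the positive sign either.

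**Definition 3 (Hölder Rewards).** Let $\mathcal X=[0,1]^d$ with $d_0$ uniform, and let $s,B>0$. A reward lies in $\mathcal H^s$ if each $r(\cdot,\tau)$ has derivatives up to order $\lceil s\rceil-1$ bounded by $B$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$.

For $m\ge1$, let $k$ be the least odd integer greater than $m$, and put

$$s_m=\frac{d}{2k-2}=\frac{d}{4\lceil m/2\rceil}.$$

The results are organized in two parts:

1. **Harmless offline PbKD (Section 4)** gives the algorithm and its guarantee.
2. **Limits of online PbKD (Section 5)** gives matching impossibility results for all rules.

Proofs are in the Appendix.

## 4 Harmless Offline Preference-based Knowledge Distillation

### 4.1 Algorithm

The difficult rewards are those near zero, where no confidence set can certify an improvement. For these we use a small perturbation of the teacher whose expected gain is provably positive.

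**Definition 4 (Correction).** A *correction of order $q$* is an offline procedure that uses a fixed number $n_0$ of prompts and outputs a function $f(x,\tau)\in[-1,1]$ with $\sum_\tau f(x,\tau)=0$. For some constants $c,c'>0$, it must satisfy

$$\Gamma(r):=\mathbb E_r\,\mathbb E_{x\sim d_0}\sum_\tau f(x,\tau)r(x,\tau)\ \ge\ c\|r\|^q\qquad\text{for all }r\in\mathcal G\text{ with }\|r\|\le c'.$$

Appendix A constructs corrections of even order. Algorithm 1 multiplies the PbKD update by a signed gate whose mean vanishes to the same order at $r=0$. The correction then outweighs any loss from PbKD.

> **Algorithm 1: Harmless Offline PbKD**
>
> **Input:** $N$ prompts, a correction of even order $q$, a minimal $\epsilon$-net $\mathcal F\subseteq\mathcal G$, a radius $\zeta$, and a cutoff $N_0$.
>
> 1. If $N<N_0$, return $\pi_E$. Otherwise compute $f$ from $n_0$ prompts. From the others, form disjoint blocks $0,\dots,q$ of size $n=\lfloor(N-n_0)/(q+1)\rfloor$. Compare one uniformly random pair at each prompt in these blocks.
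> 2. On block $i$, let $\hat r_i\in\mathcal F$ minimize the squared error between the labels and their predicted means. Set $\mathcal R_i=\{r\in\mathcal G:\|r-\hat r_i\|\le\zeta\}$.
> 3. Let $\Pi$ consist of $\pi_E$ and one greedy policy for each member of $\mathcal F$. Compute
> $$\tilde\pi\in\arg\min_{\pi\in\Pi}\ \sup_{r\in\mathcal R_0}\ J(\pi_E,r)-J(\pi,r).$$
> 4. Let $\alpha$ be the probability that $0\notin\mathcal R_1$ when all labels are fair coins. Set
> $$G=\prod_{i=1}^q\frac{\mathbf 1\{0\notin\mathcal R_i\}-\alpha}{1-\alpha}.$$
>
> **Output:** $\hat\pi=(1-\frac1n)\big(\pi_E+G(\tilde\pi-\pi_E)\big)+\frac1n(\pi_E+\rho f)$.

### 4.2 Learning Guarantee

**Theorem 1 (Harmlessness and Suboptimality).** *Under Assumptions 1 and 2, Algorithm 1 with suitable inputs is harmless for every $N$ in each of the following cases.*

*(a) If $\log\mathcal N(\epsilon)=\mathcal O(\log(1/\epsilon))$ as $\epsilon\to0$, it is an $(N,1)$-rule with*
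$$\sup_{r\in\mathcal G}\ J^*(r)-\mathbb E_rJ(\hat\pi,r)=\mathcal O\big(\sqrt{\log N/N}\big).$$

*(b) If $\mathcal G=\mathcal H^s$ and $s\ge s_m$, it is an $(N,m)$-rule with*
$$\sup_{r\in\mathcal G}\ J^*(r)-\mathbb E_rJ(\hat\pi,r)=\mathcal O\big(N^{-s/(2s+d)}\big).$$
*It requests $m$ labels at five prompts and at most one label elsewhere.*

*In both cases, for $N\ge N_0$ the student is strictly better than the teacher in expectation whenever the teacher is not optimal. The constants and $N_0$ depend only on $\mathcal G,d_0,K,\rho$ and $m$.*

**Remark 1 (Convergence Rate).** Part (a) covers the bounded linear RMs of [2], with the same dependence on $N$ as the offline bound there. It also covers every class that is uniformly Lipschitz in a bounded finite-dimensional parameter, such as a fixed ReLU network with bounded weights and inputs. The rate in (b) is minimax optimal even among rules that need not be harmless (Appendix B).

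## 5 Limits of Online Preference-based Knowledge Distillation

### 5.1 The Obstruction

We first explain the threshold informally for $m=1$. Since $t=2u+\frac23u^3+\cdots$, a reward oscillating with amplitude $a$ can have local averages of $t$ and $u$ with opposite signs, both of order $a^3$. A student that follows the labels loses order $a^6$ from this disagreement.

The student gains order $a^2$ when the test prompt falls in the same oscillation cell as a training prompt. Smoothness permits $M\asymp a^{-d/s}$ cells, so for fixed $N$ this contributes order $a^2/M$. As $a\to0$, the loss has the larger order exactly when $s<d/4$. The next theorem shows that no adaptive or nonlinear use of the labels escapes this obstruction.

### 5.2 Impossibility Results

**Theorem 2 (No Rule Improves on Another).** *Let $s<s_m$. If one $(N,m)$-rule $\hat\pi$ dominates another $(N,m)$-rule $\hat\pi'$ on $\mathcal H^s$, then for every bounded reward $r$,*
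$$\mathbb E_r\,\hat\pi(\tau\mid x)=\mathbb E_r\,\hat\pi'(\tau\mid x)\qquad\text{for all }\tau\text{ and almost all }x.$$
*In particular, a harmless rule has exactly the teacher's expected performance for every reward.*

**Theorem 3 (Logarithmic Entropy Cannot Be Relaxed).** *Let $\vartheta(\epsilon)\to\infty$ as $\epsilon\to0$. There is a class of infinitely differentiable rewards on $[0,1]$, with $d_0$ uniform, such that*
$$\log\mathcal N(\epsilon)\le\vartheta(\epsilon)\log(1/\epsilon)\quad\text{for all small }\epsilon,$$
*and the conclusion of Theorem 2 holds on this class for every $N$ and $m$.*

**Remark 2 (Admissibility and Learning Curves).** Below the threshold, every rule is admissible, including one that deliberately follows the rejected responses.

Moreover, no consistent sequence of rules has nondecreasing expected performance for all $r\in\mathcal H^s$, even from some common sample size $N_1$ onward. By Theorem 2 its performance would be constant, so the rule at $N_1$ would already be optimal almost surely. This cannot hold for both rewards $\pm B\mathbf 1\{\tau=1\}$, whose data laws are mutually absolutely continuous. The analogue of the conjecture in [11] is therefore true for preference learning on these classes.

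**Remark 3 (Online Iterations).** The online algorithm of [2] labels every new teacher response as preferred. After a warm start on offline BTL data, each iterate is thus a rule with the budget of that data. The experiments in [2] improve with further iterations. By Theorem 2, such improvement cannot hold for all rewards in $\mathcal H^s$ when $s<s_m$, unless the iterations leave the expected student unchanged.

## 6 Conclusion

We asked when the confidence set in reward-guided distillation can be replaced by a guarantee in expectation over the whole reward class. For Hölder rewards, the answer is exactly $s\ge d/(4\lceil m/2\rceil)$. Among conditions on entropy growth alone, it is exactly $\mathcal O(\log(1/\epsilon))$. When $s_3\le s<s_2$, a third label at five prompts achieves what no number of doubly labeled prompts can.

**Limitations.** (1) *Size of the loss:* the impossibility results concern exact dominance. The expected loss to the teacher can be made smaller than any power of $1/N$ by enlarging the confidence set, and we do not determine its optimal size. (2) *Implementation:* Algorithm 1 needs known $d_0$ and $\pi_E$, and a student able to represent its output. Its constants can be large, and we make no computational or empirical claims.

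## References

[1] G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

[2] C. Jia. Online knowledge distillation with reward guidance. arXiv:2505.18952, 2025.

[3] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. COLT, 2022.

[4] B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. ICML, 2023.

[5] W. Zhan, M. Uehara, N. Kallus, J. Lee, W. Sun. Provable offline preference-based reinforcement learning. ICLR, 2024.

[6] C. Jia. Moment-matching distillation: Which moments give reliable student updates? arXiv:2612.50500.

[7] P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.

[8] M. Petrik, M. Ghavamzadeh, Y. Chow. Safe policy improvement by minimizing robust baseline regret. NeurIPS, 2016.

[9] C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.

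[10] R. Deb, M. Ghavamzadeh, A. Banerjee. Conservative dueling bandits: Preference learning under baseline constraints. arXiv:2610.36708, 2026.

[11] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

[12] V. Pestov. A universally consistent learning rule with a universally monotone error. JMLR, 2022.

[13] T. Börgers, A. Morales, R. Sarin. Expedient and monotone learning rules. Econometrica, 2004.

[14] J. L. Montiel Olea, C. Qiu, J. Stoye. Decision theory for treatment choice problems with partial identification. arXiv:2312.17623.

[15] A. Siththaranjan, C. Laidlaw, D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. ICLR, 2024.

[16] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[17] P. Bickel, Y. Ritov. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. Sankhyā A, 1988.

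[18] L. Birgé, P. Massart. Estimation of integral functionals of a density. Annals of Statistics, 1995.

[19] A. Kolmogorov, V. Tikhomirov. $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. Uspekhi Matematicheskikh Nauk, 1959.

# Appendix

## A Supporting Lemmas

Inner products and $L_p$ norms on $\mathcal X$ are taken under $d_0$. The positive constants $c,C$ may change from line to line.

### A.1 Confidence Sets

**Lemma 1 (Safety and Accuracy of PbKD).** *Let $\zeta=C\big(\epsilon+\sqrt{\log(2\mathcal N(\epsilon)/\delta)/n}\big)$, with $C$ sufficiently large in terms of $B$ and $K$. For each true reward $r\in\mathcal G$ and each $i$, we have $r\in\mathcal R_i$ with probability at least $1-\delta$. If $r\in\mathcal R_0$, then*
$$J(\tilde\pi,r)\ge\max\{J(\pi_E,r),\ J^*(r)-2\zeta\}.$$

*Proof.* For $r'\in\mathcal F$, let $u'$ be its predicted label mean and let $\mathcal D(r')=\mathbb E(u'-u)^2$, averaged over prompts and pairs. The excess loss $(Y-u')^2-(Y-u)^2$ has mean $\mathcal D(r')$ and absolute value at most $4|u'-u|$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every empirical excess loss is within
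$$\mathcal D(r')/2+C\log(2\mathcal N(\epsilon)/\delta)/n$$
of its mean. Some $r'\in\mathcal F$ has $\mathcal D(r')\le\epsilon^2$, so $\mathcal D(\hat r_i)\le3\epsilon^2+C\log(2\mathcal N(\epsilon)/\delta)/n$. The slope of $\tanh(t/2)$ is bounded below on $[-2B,2B]$. Hence $\|\hat r_i-r\|^2\le C\mathcal D(\hat r_i)$, which proves the first claim.

Suppose $r\in\mathcal R_0$. Then $J(\pi_E,r)-J(\tilde\pi,r)$ is at most the min-max value in Step 3. Testing that value at $\pi_E$ bounds it by zero. Testing it at the greedy policy for $\hat r_0$ bounds it by
$$J(\pi_E,\hat r_0)-J^*(\hat r_0)+\zeta\le J(\pi_E,r)-J^*(r)+2\zeta.\qquad\square$$

### A.2 Corrections for Classes of Logarithmic Entropy

**Lemma 2 (Reduction to One Pair).** *Suppose that for each pair of responses, an offline procedure with $n_0$ prompts outputs $\varphi:\mathcal X\to[-1,1]$ such that $\mathbb E_r\langle\varphi,t\rangle\ge c\|t\|_1^q$ whenever $r\in\mathcal G$ and $\|t\|_\infty\le c_0$, where $c_0>0$. Then there is a correction of order $q$ with the same label budget.*

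*Proof.* There is $c'>0$ such that $r\in\mathcal G$ and $\|r\|\le c'$ imply $\|t\|_\infty\le c_0$ for all pairs. Otherwise, take counterexamples with $\|r\|\to0$. By Assumption 1, a subsequence converges uniformly. Its limit has seminorm zero, so the reward differences tend to zero in $L_\infty(d_0)$, a contradiction.

Choose a pair uniformly at random and output $f(x,\tau)=\varphi(x)(\mathbf 1\{\tau=\tau_0\}-\mathbf 1\{\tau=\tau_1\})$. If $\|r\|\le c'$, every pair has nonnegative expected gain, and some pair has $\|t\|_1\ge\|r\|/K^2$. $\square$

**Lemma 3 (Correction under Logarithmic Entropy).** *In case (a) of Theorem 1, there is a correction of even order that uses one label per prompt.*

*Proof.* Fix a pair. There is an even integer $p\ge2$ such that, for every $j\ge1$, the possible differences $t$ have a $2^{-j}$-net in the supremum norm of size at most $2^{j(p-1)}$. Draw $j$ with probability $2^{-j}$, draw $t'$ uniformly from that net, and set $\chi=\operatorname{sign}(t')\mathbf 1\{|t'|>2^{-j}\}$. Using $p-1$ labeled prompts, output
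$$\varphi(x)=\chi(x)\prod_{i=1}^{p-1}\chi(x_i)Y_i.$$
Let $e=t-2u$ and $U=(\mathbb E_\chi\langle\chi,u\rangle^p)^{1/p}$. Independence and Hölder's inequality give
$$\mathbb E_r\langle\varphi,t\rangle=\mathbb E_\chi\big[\langle\chi,t\rangle\langle\chi,u\rangle^{p-1}\big]\ge2U^p-\|e\|_1U^{p-1}.\tag{2}$$

Put $F_j=\int|u|\,\mathbf 1\{|t|>2^{1-j}\}$. The level-$j$ net element nearest to $t$ is drawn with probability at least $2^{-jp}$. For this element, $\chi u\ge0$ everywhere and $\chi u=|u|$ wherever $|t|>2^{1-j}$. Therefore
$$U\ge2^{-j}F_j\qquad\text{for every }j\ge1.\tag{3}$$

Assume $0<\|t\|_\infty\le1/2$. The inequality $1\le y\coth y\le1+y^2/3$ gives $|e|\le t^2|u|/6$. Summing over the sets $\{2^{1-j}<|t|\le2^{2-j}\}$ and using (3),
$$\|e\|_1\le\frac16\sum_{j\ge3}2^{4-2j}F_j\le\frac23U.$$
Thus (2) is at least $U^p$.

Finally, choose $j$ with $2^{1-j}\le\|t\|_1/2<2^{2-j}$. Since $|u|\ge|t|/4$, we have $F_j\ge\|t\|_1/8$, and (3) gives $U\ge\|t\|_1^2/64$. Lemma 2 applies with $q=2p$. $\square$

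### A.3 Corrections for Hölder Classes

The difficulty at $s=s_m$ is that all spatial scales must be handled with equal weight while $\varphi$ stays bounded. We let the distances between training prompts select the scale.

**Lemma 4 (Hölder Correction).** *If $s\ge s_m$, then $\mathcal H^s$ has a correction of order $6k$ that uses five prompts with $m$ labels each.*

*Proof.* Fix a pair. From $m$ labels for this pair at a prompt $x$, form
$$\hat S=\sum_{i\le m,\ i\text{ odd}}\frac2i\,Y_1\cdots Y_i,\qquad\text{with mean}\qquad S(x)=\sum_{i\le m,\ i\text{ odd}}\frac2i\,u(x)^i.$$
This mean truncates the series $t=2\operatorname{artanh}u$. For $|t|\le1$, the error $e=t-S$ therefore satisfies
$$|t|/2\le|S|\le|t|,\qquad|e|\le C|S|^k.\tag{4}$$

Let $I_j(x,x')$ indicate that $x$ and $x'$ lie in the same dyadic cube of side $2^{-j}$. The functions $D_j=I_j-I_{j+1}$ are indicators of disjoint sets. For an integer $j_0\ge0$ chosen below, output
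$$\varphi(x)=\frac{\hat S_1\cdots\hat S_5}{2(2m)^5}\sum_{j\ge j_0}(I_j+I_{j+1})(x,x_1)\,D_j(x_2,x_3)\,D_j(x_4,x_5),$$
where $\hat S_i$ is formed at prompt $x_i$. At most one summand is nonzero, so $|\varphi|\le1$.

Define $E_j(g,h)=\sum_Q\int_Qg\int_Qh$, summing over the cubes of level $j$. Abbreviate
$$E_j=E_j(S,S),\qquad L_j=E_j-E_{j+1},\qquad\Lambda=\sup_{j\ge j_0}|L_j|,\qquad\lambda=\|S\|_{k+1}.$$
By independence,
$$2(2m)^5\,\mathbb E_r\langle\varphi,t\rangle=\sum_{j\ge j_0}\big[E_j(t,S)+E_{j+1}(t,S)\big]L_j^2.\tag{5}$$
Put $a_j=2^{-js_m}$, so that $2^{-jd}=a_j^{2k-2}$, and assume $0<\|t\|_\infty\le a_{j_0}$. All constants below are independent of $j_0$.

**Step 1. Bounding the level sets of $S$.** Since $S$ is a fixed smooth function of $t$, its $s$-Hölder norm is uniformly bounded. On each level-$j$ cube $Q$, it is within $B'2^{-js}\le B'a_j$ of a polynomial $P$ of degree less than $s$.

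Let $C_1=\max(8B',1)$, and suppose $A:=\sup_Q|S|>C_1a_j$. Then $|S-P|\le A/8$ and $|P|\le9A/8$ on $Q$. By equivalence of norms on polynomials, there is a fixed integer $l\ge0$ such that $P$ oscillates by at most $A/4$ on each level-$(j+l)$ subcube of $Q$. On one such subcube, $S$ has constant sign and $|S|\ge A/2$. That subcube contributes at least $ca_j^22^{-2jd}$ to $E_{j+l}$. Counting the cubes $Q$, each of volume $2^{-jd}$, gives
$$\operatorname{vol}\{|S|>C_1a_j\}\le Ca_j^{-2k}E_{j+l}.\tag{6}$$

**Step 2. Bounding $\Lambda$ from below.** Let $j_1>j_0$. Cauchy–Schwarz gives $E_{j_1+l}\le2^{-j_1d}\|S\|_2^2\le a_{j_1}^{2k-2}\lambda^2$. By telescoping,
$$E_{j+l}\le(j_1-j)\Lambda+a_{j_1}^{2k-2}\lambda^2\qquad(j_0\le j\le j_1).$$
We have $|S|\le C_1a_{j_0}$. Split $\int|S|^{k+1}$ at the levels $C_1a_j$ and apply (6):
$$\lambda^{k+1}\le Ca_{j_1}^{k+1}+C\sum_{j=j_0+1}^{j_1}a_j^{1-k}E_{j+l}\le C\big(a_{j_1}^{k+1}+a_{j_1}^{k-1}\lambda^2+a_{j_1}^{1-k}\Lambda\big).$$
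The last step uses the geometric growth of $a_j^{1-k}$.

Take $j_1$ minimal with $a_{j_1}\le\eta\lambda$, where $\eta\in(0,1)$ is a small constant. Since $\lambda\le a_{j_0}$, we have $j_1>j_0$ and $a_{j_1}>2^{-s_m}\eta\lambda$. For small $\eta$, the first two terms on the right total at most $\lambda^{k+1}/2$. Hence
$$\Lambda\ge c_1\lambda^{2k}.\tag{7}$$

**Step 3. Bounding the error.** By (4) and Hölder's inequality, $\int_Q|e|\le C\operatorname{vol}(Q)^{1/(k+1)}\lambda^k$. Thus
$$E_j(e,e)\le\|e\|_1\max_Q\int_Q|e|\le C2^{-jd/(k+1)}\lambda^{2k}.$$
By (7), we can fix $j_0$, independently of $r$, so that $\sum_{j\ge j_0}E_j(e,e)\le\Lambda/4$.

Now $E_j(t,S)=E_j+E_j(e,S)\ge\frac12E_j-\frac12E_j(e,e)$, and $E_j+E_{j+1}\ge|L_j|$. The right side of (5) is therefore at least
$$\frac12\sum_{j\ge j_0}|L_j|^3-\Lambda^2\sum_{j\ge j_0}E_j(e,e)\ \ge\ \frac{\Lambda^3}{4}\ \ge\ c\|t\|_1^{6k},$$
where the last step uses (7) and (4). Lemma 2 completes the proof. $\square$

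### A.4 What $m$ Comparisons Can Observe

At a given prompt, write $z_\tau=r(x,\tau)-r(x,K)$, so that $z_K=0$, and let $z=(z_1,\dots,z_{K-1})$. Let $V$ be the span of all products of between 1 and $m$ factors $\tanh((z_\tau-z_{\tau'})/2)$. This is a finite-dimensional space of real-analytic functions that vanish at zero.

Give each nonconstant monomial $z^\beta$ the *weight*
$$\omega(\beta)=\begin{cases}|\beta|,&|\beta|\text{ even},\\ \max(|\beta|,k),&|\beta|\text{ odd}.\end{cases}$$
The weight of a nonzero analytic function $h$ with $h(0)=0$ is the least weight in its Taylor series. Its *leading part* $h^\circ$ is the sum of the terms of that weight. The monomials of weight $k$ are exactly those of odd degree at most $k$.

**Lemma 5 (Independence of Leading Parts).** *Let $H_j(z)=z_j$ for $j<K$. There is a basis $H_K,\dots,H_P$ of $V$ such that $H_1^\circ,\dots,H_P^\circ$ are linearly independent.*

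*Proof.* Let $V^w$ consist of zero and the members of $V$ of weight at least $w$. By analyticity and finite dimension, $V^w=\{0\}$ for large $w$. For each $w$, choose representatives of a basis of $V^w/V^{w+1}$. Together they form a basis of $V$ with linearly independent leading parts.

Different weights involve different monomials, and each $z_j$ has weight $k$. Any remaining dependence would therefore give $h\in V$ whose Taylor terms of odd degree at most $k$ sum to a nonzero linear form. Choose a coordinate axis, parametrized by $t$, on which this form equals $ct$ with $c\ne0$.

On that axis, each factor in the definition of $V$ is $0$ or $\pm u$, where $u=\tanh(t/2)$. So $h$ is a polynomial in $u$ of degree at most $m<k$. Its odd part, however, equals
$$ct+\mathcal O(t^{k+2})=2c\operatorname{artanh}u+\mathcal O(u^{k+2}),$$
in which $u^k$ has coefficient $2c/k\ne0$. This is a contradiction. $\square$

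## B Proofs for Offline PbKD

*Proof of Theorem 1.* Use the correction from Lemma 3 in case (a) and from Lemma 4 in case (b). Set $\delta=n^{-q-2}$ and take $\zeta$ from Lemma 1.

In case (a), take $\epsilon=1/n$, so that $\zeta=\mathcal O(\sqrt{\log n/n})$. In case (b), take $\epsilon=n^{-s/(2s+d)}$. The entropy bound $\log\mathcal N(\epsilon)\le C\epsilon^{-d/s}$ for Hölder balls [19] then gives $\zeta=\mathcal O(n^{-s/(2s+d)})$. We choose $N_0$ to meet the finitely many requirements on $n$ below. For $N<N_0$ the output is the teacher, which is harmless.

**Step 1. The output is a policy.** Lemma 1 at $r=0$ gives $\alpha\le\delta$, so $G\in[-2\delta,1]$. Once $2\delta\le\rho$, both $\pi_E+G(\tilde\pi-\pi_E)$ and $\pi_E+\rho f$ are policies. The output is a mixture of the two.

**Step 2. Decomposing the gain.** Define
$$\gamma=\frac{\mathbb P_r(0\notin\mathcal R_1)-\alpha}{1-\alpha},\qquad\Delta=\mathbb E_rJ(\tilde\pi,r)-J(\pi_E,r).$$
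Independence of the blocks gives
$$\mathbb E_rJ(\hat\pi,r)-J(\pi_E,r)=\Big(1-\frac1n\Big)\gamma^q\Delta+\frac\rho n\Gamma(r).\tag{8}$$
The laws of one labeled sample under $r$ and under $0$ are at total variation distance $\mathbb E|u|/2\le\|r\|/4$. Hence $|\gamma|\le n\|r\|$. Lemma 1 also gives $\Delta\ge-\delta\|r\|$.

**Step 3. Small rewards.** Let $c,c'$ be as in Definition 4, and suppose $\|r\|\le c'$. Since $q$ is even and $\|r\|\le2B$, the gain (8) is at least
$$\|r\|^q\Big(\frac{\rho c}{n}-\frac{2B}{n^2}\Big).$$
For large $n$, this is nonnegative, and it is positive unless $\|r\|=0$. When $\|r\|=0$, every policy is optimal.

**Step 4. Suboptimality and large rewards.** If $\|r\|\le2\zeta$, every policy is $2\zeta$-optimal. Otherwise $r\in\mathcal R_1$ implies $0\notin\mathcal R_1$, so $1-2\delta\le\gamma\le1$. Lemma 1 gives $\Delta\ge J^*(r)-J(\pi_E,r)-2\zeta-2B\delta$. Also $|\Delta|\le2B$ and $|\Gamma(r)|\le KB$. Substituting in (8), we obtain in either case
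$$J^*(r)-\mathbb E_rJ(\hat\pi,r)\le2\zeta+C/n.$$
This proves both rates, since $n\asymp N$.

Assumption 2 implies $J^*(r)-J(\pi_E,r)\ge\rho\|r\|$. Once $2\zeta+C/n<\rho c'$, the student therefore strictly beats the teacher for every $r$ with $\|r\|>c'$. Together with Step 3, this proves the theorem. $\square$

*Proof of the minimax claim in Remark 1.* This is the standard Assouad argument. Divide $[0,1]^d$ into $M$ equal cubes. Let $Q(x)$ be the cube containing $x$, and let $y(x)\in[0,1]^d$ be the rescaled position of $x$ within it. Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$. If $a=cM^{-s/d}$ with $c\le1$ sufficiently small, then
$$r(x,K)=0,\qquad z(x)=a\,\psi(y(x))\,\xi_{Q(x)}\tag{9}$$
defines a member of $\mathcal H^s$ for every choice of vectors $\xi_Q\in[-1,1]^{K-1}$.

Take $\xi_Q=(\pm1,0,\dots,0)$. Flipping one sign changes the law of the transcript by Kullback–Leibler divergence at most $CmNa^2/M$. This is at most $1/2$ for a suitable $M\asymp N^{d/(2s+d)}$, so the total variation distance is at most $1/2$. For any policy, the suboptimalities on $Q$ under the two signs sum to $a\int\psi/M$. Averaging over the signs and summing over $Q$ gives expected suboptimality $\Omega(a)=\Omega(N^{-s/(2s+d)})$. $\square$

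## C Proofs for Online PbKD

*Proof of Theorem 2.* Let $H=(H_1,\dots,H_P)$ be as in Lemma 5, and let $\omega_j$ be the weight of $H_j$. The two rules and $N$ are fixed throughout, and constants may depend on them.

**Step 1. Writing the performance difference as a polynomial.** Condition on the prompts and the internal randomness. A rule then has finitely many possible transcripts. The probability of each is a product of factors $(1\pm u)/2$, with at most $m$ factors per prompt. The product of the factors at $x_i$ is a function of $z(x_i)$ in the span of $1$ and $V$.

Expand these products in the basis $1,H_K,\dots,H_P$. Then integrate out the internal randomness and the prompts that carry the factor $1$. This shows that
$$g_\tau(x_0):=\mathbb E_r\hat\pi(\tau\mid x_0)-\mathbb E_r\hat\pi'(\tau\mid x_0)$$
satisfies, for all bounded functions $\phi_1,\dots,\phi_{K-1}$,
$$\sum_{\tau<K}\int\phi_\tau g_\tau=\Phi\big(\phi_1,\dots,\phi_{K-1},H_K(z),\dots,H_P(z)\big).\tag{10}$$
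Here $\Phi$ does not depend on $r$. For bounded $w:\mathcal X\to\mathbb R^P$, the value $\Phi(w)$ is a finite sum of terms
$$\int\kappa(x_0,\dots,x_\nu)\prod_{i=0}^{\nu}w_{j_i}(x_i)\,dx_0\cdots dx_\nu,\tag{11}$$
with $\kappa$ bounded, $0\le\nu\le N$, and $j_0<K\le j_1,\dots,j_\nu$. In particular, $\Phi$ is linear in the block $(w_1,\dots,w_{K-1})$.

Since $\sum_\tau g_\tau=0$, dominance says that $\Phi(H(z))\ge0$ for all $r\in\mathcal H^s$. By (10), it suffices to show that $\Phi$ vanishes identically.

Give the term (11) weight $\sum_i\omega_{j_i}$, and let $\Phi_W$ be the sum of the terms of weight $W$. Suppose $\Phi\not\equiv0$, and let $W$ be the least weight for which $\Phi_W$ is not the zero functional.

**Step 2. Constructing a random reward.** We use (9) with independent vectors $\xi_Q$ and let $M\to\infty$. Since $s<s_m$,
$$Ma^{2k-2}\to\infty.\tag{12}$$

Put $R=\max_j\omega_j$. Let $\mu$ be the uniform law on $[-1,1]^{K-1}$, and let $c_\beta=\int\xi^\beta d\mu$, which is zero for odd $|\beta|$. Choose polynomials $p_\beta$ with $\int p_\beta\,\xi^{\beta'}d\mu=\mathbf 1\{\beta=\beta'\}$ for $0\le|\beta|,|\beta'|\le R$. For continuous functions $v_\beta$ on $\mathcal X$, give $\xi_Q$ the density
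$$1+\sum_{1\le|\beta|\le R}a^{\omega(\beta)-|\beta|}\,v_\beta(x_Q)\,p_\beta(\xi)$$
with respect to $\mu$, where $x_Q$ is the center of $Q$. This is a probability density for all $a\le1$, provided the $v_\beta$ are bounded by a sufficiently small constant. By construction,
$$\mathbb E(a\xi_Q)^\beta=a^{\omega(\beta)}\big(c_\beta+v_\beta(x_Q)\big),\qquad1\le|\beta|\le R.$$

Let $H_{j,\beta}$ be the Taylor coefficients of $H_j$, and put $X_j(x)=a^{-\omega_j}H_j(z(x))$. Expanding to degree $R$ gives, uniformly in $x$,
$$\mathbb EX_j(x)=\sum_{\omega(\beta)=\omega_j}H_{j,\beta}\,\psi(y(x))^{|\beta|}\big(c_\beta+v_\beta(x_{Q(x)})\big)+\mathcal O(a).$$
These means are uniformly bounded. Put $\Psi_i=\int\psi^i>0$. By periodic averaging and the uniform continuity of $v_\beta$, the means converge weak-$*$ in $L_\infty$ to $w_j^0+b_j(x)$, where
$$w_j^0=\sum_{\omega(\beta)=\omega_j}H_{j,\beta}\Psi_{|\beta|}c_\beta,\qquad b_j(x)=\sum_{\omega(\beta)=\omega_j}H_{j,\beta}\Psi_{|\beta|}v_\beta(x).$$
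We have $w_j^0=0$ for $j<K$. By Lemma 5, the finite-dimensional linear map $(v_\beta)\mapsto(b_j)$ is onto. Using a right inverse, we can therefore obtain every continuous $b:\mathcal X\to\mathbb R^P$ with $\|b\|_\infty\le b_*$, for some $b_*>0$.

**Step 3. Taking the limit.** Every Taylor monomial of $H_j$ has degree at least $\omega_j-(k-1)$. Hence $|X_j(x)|\le Ca^{1-k}$ for every realization.

Consider a term (11), and group the points $x_0,\dots,x_\nu$ according to their cubes. Suppose exactly $p\ge2$ points share their cube with another point. These points form at most $p/2$ groups, so such configurations have measure $\mathcal O(M^{-p/2})$. The expectation factorizes over cubes, and each isolated point contributes a bounded mean. Thus
$$\Big|\mathbb E\prod_iX_{j_i}(x_i)\Big|\le Ca^{-p(k-1)}.$$
These configurations contribute $\mathcal O\big((Ma^{2k-2})^{-p/2}\big)$ in total, which tends to zero by (12).

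On all other configurations, the expectation is the product of the means. That product is bounded, so restoring the omitted configurations changes its integral by $\mathcal O(1/M)$. Tensor products of uniformly bounded weak-$*$ convergent sequences converge weak-$*$, because sums of product functions are dense in $L_1$. Consequently, for every weight $W'$,
$$a^{-W'}\,\mathbb E\,\Phi_{W'}(H(z))\to\Phi_{W'}(w^0+b).$$
The functionals of weight below $W$ vanish identically, and those of larger weight carry an extra positive power of $a$. Therefore
$$a^{-W}\,\mathbb E\,\Phi(H(z))\to\Phi_W(w^0+b).\tag{13}$$

**Step 4. Reaching a contradiction.** Dominance and (13) give $\Phi_W(w^0+b)\ge0$ for every continuous $b$ with $\|b\|_\infty\le b_*$. The functional $\Phi_W$ is linear in its first $K-1$ coordinates, where $w^0$ vanishes. Negating those coordinates of $b$ reverses the sign, so $\Phi_W(w^0+b)=0$.

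For any continuous $b$, the function $\eta\mapsto\Phi_W(w^0+\eta b)$ is a polynomial that vanishes near zero. Hence $\Phi_W$ vanishes on all continuous functions. By bounded almost-everywhere approximation, it vanishes on all bounded measurable functions. This contradicts the choice of $W$. $\square$

*Proof of Theorem 3.* We replace the priors above by priors with small finite support.

**Step 1. Constructing the class.** Take $d=1$. For each $m$, use the preceding construction with $s=1/(2k)<s_m$, and fix a countable dense subset of the admissible continuous functions $b$. Let $(m_i,b^{(i)})_{i\ge1}$ list each resulting pair $(m,b)$ infinitely often.

For the $i$th pair, consider the prior with $M_i$ cubes and amplitude $a_i$. There are at most $(M_iK)^i$ monomials of degree at most $i$ in the coordinates of $(\xi_Q)_Q$, including the constant. By Carathéodory's theorem, some distribution with at most $(M_iK)^i$ atoms has the same moments up to degree $i$. Let $\mathcal G_i$ be the rewards (9) given by its atoms, and set
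$$\mathcal G=\{0\}\cup\bigcup_{i\ge1}\mathcal G_i.$$

Choose the $M_i$ successively so large that $a_i$ decreases to zero and
$$\log\Big(1+\sum_{l\le i}|\mathcal G_l|\Big)\le\log(1/a_i)\,\inf_{\epsilon\le a_i}\vartheta(\epsilon).$$
This is possible because, with $i$ and the earlier choices fixed, the left side is $\mathcal O(\log(1/a_i))$, while the infimum tends to infinity.

Members of $\mathcal G_l$ have supremum norm at most $a_l$. For $a_{i+1}\le\epsilon<a_i$, the set $\{0\}\cup\mathcal G_1\cup\dots\cup\mathcal G_i$ is therefore an $\epsilon$-net. This proves the entropy bound.

**Step 2. Transferring the limit.** Fix $N$, $m$ and two rules, one dominating the other on $\mathcal G$. Define $\Phi$ as before, suppose $\Phi\not\equiv0$, and let $W$ be its least nonvanishing weight.

In $\Phi(H(z))$, expand each product $\prod_lH_{j_l}(z(x_l))$ to total degree $W$. This writes $\Phi(H(z))$ as a polynomial of degree at most $W$ in $(\xi_Q)_Q$, plus an error $\mathcal O(a^{W+1})$ that is uniform in $M$ and $\xi$. For $i\ge W$, its expectations under the original and the finitely supported priors thus differ by $\mathcal O(a_i^{W+1})$.

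Hence (13) also holds for the finitely supported priors, along the indices with $(m_i,b^{(i)})=(m,b)$. Dominance on $\mathcal G$ gives $\Phi_W(w^0+b)\ge0$ for a dense set of admissible $b$, and by continuity for all of them. Step 4 of the preceding proof now gives a contradiction. $\square$
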